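# NECESSARY CONDITIONS FOR STRONG OPTIMALITY IN SEQUENTIAL SEARCH WITH DEPENDENT OVERLOOK PROBABILITIES

Claude

*Autonomous unpublished manuscript*

> An object is hidden in one of $N$ boxes, and the $j$th search of box $i$ overlooks it with an observed random probability $\alpha_{ij}$. Hall gave a monotonicity condition under which a single policy maximizes the chance of detection by every deadline. We ask which joint laws admit such a policy for every prior and from every state. Suppose first that $0<\alpha_{ij}\le\beta<1$ and that finite histories have the same null sets as for independent boxes. Then Hall's condition is necessary if $N=2$ or if the $\alpha_{ij}$ take only two values. Suppose next that $N\ge3$, that the whole array has the same null sets as for independent boxes, and that the $\alpha_{ij}$ are positive and either bounded away from 1 or conditionally i.i.d. in each box with mean below 1. Then the condition is again necessary, and no box can carry information about the mean overlook probability of another. For all-or-nothing searches whose clearing times are finite and have full support, the condition is necessary for every $N$, and for $N\ge3$ the admissible laws form a discrete analog of the Archimedean family.

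## 1. Introduction and summary

We consider the search problem of Hall [5], [6]. An object lies in one of $N\ge2$ boxes according to a known prior, and one box is searched at each stage. If the object is in box $i$, the $j$th search of that box misses it with probability $\alpha_{ij}$. The $\alpha_{ij}$ are random variables with a known joint law $P$, and each is revealed when the corresponding search is made. We call $\{\alpha_{ij}\}_{j\ge1}$ the $i$th *row*. Following Chew [2], a policy is *strongly optimal* if it maximizes the probability of detection within $t$ searches for all $t$ at once.

Hall [6] proved that the one-stage look ahead rule is strongly optimal under his generalized strong monotonicity condition (G.S.M.C.), which allows the rows to be dependent. His two dependent examples differ in a curious way. In the example with two boxes, a search of one box changes the expected overlook probability of the other. In the example with $N$ boxes, the parameters are chosen so that this never happens. Is the difference due to his method, or does strong optimality itself limit what can be learned about one box from another?

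Say that $P$ has *property* (S) if a strongly optimal policy exists for every prior and from every state of the search. The G.S.M.C. implies (S). Let $P^0$ be the law under which the rows are independent and each has the same distribution as under $P$. We call $P$ and $P^0$ *locally equivalent* if they have the same null sets among events involving finitely many $\alpha_{ij}$. We use two hypotheses.

**(H1)** There is a constant $\beta<1$ with $0<\alpha_{ij}\le\beta$ for all $i,j$.

**(H2)** Given a random parameter $\theta$, the $\alpha_{ij}$ are independent and positive, their laws do not depend on $j$, and $\mu_i=1-E(\alpha_{i1}\mid\theta)>0$.

Theorem 1 shows that under (H1) and local equivalence, (S) is equivalent to the G.S.M.C. when there are two boxes or two possible overlook probabilities. Theorem 2 assumes $N\ge3$, equivalence of $P$ and $P^0$, and either (H1) or (H2). It shows that (S) then holds exactly when each row is monotone and its conditional means are unaffected by the other rows. By contrast, with two boxes and $0<\alpha_{ij}\le\frac13$, every joint law has (S).

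Theorem 3 treats searches which either reveal nothing or clear a box completely, with finite clearing times of full support. Here (S) and the G.S.M.C. coincide for all $N$, and for $N\ge3$ we find the form of all laws satisfying them. Section 4 extends Hall's two-box example to $N$ boxes and gives laws, outside our hypotheses, which have (S) but violate the G.S.M.C.

For the expected cost criterion, Wegener [14] treated nonrandom overlook probabilities without monotonicity, and Kelly [8] related search problems to bandit indices. Necessary conditions for myopic optimality in two-armed bandits with two hypotheses were given by Kelley [7] and by Chen, Lin and Zhang [1]. Olszewski and Weber [13] and Choi [3] ask which payoffs permit an index rule in Pandora's problem with independent boxes. We know of no earlier converse to Hall's theorem.

The recursion (2.5) below is of the kind used by Feldman [4], and indifference at ties is a familiar source of necessary conditions (see [3]). In our problem it shows only that violations of the G.S.M.C. at different boxes must balance. Such a balance is possible, and the main work is to exclude it. The separation argument in Theorem 3 is a discrete form of Leontief's [10]. The resulting laws are analogous to the frailty and Archimedean laws of Marshall and Olkin [11] and McNeil and Nešlehová [12].

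## 2. The dynamic programming model

For a vector $n=(n_1,\dots,n_N)$ of nonnegative integers, let $\mathscr F(n)$ be generated by the $\alpha_{ij}$ with $j\le n_i$. Write $E_n$ for expectation given $\mathscr F(n)$ and $e_i$ for the $i$th unit vector. Put
$$F_i(n)=E_n(1-\alpha_{i,n_i+1}),\qquad R_i(n)=\Big(\prod_{j\le n_i}\alpha_{ij}\Big)F_i(n).$$
Box $i$ is *open* at $n$ if this product of overlook probabilities is positive, and *closed* otherwise. We assume that $F_i(n)>0$ a.s. where box $i$ is open. This holds in all our theorems and examples. For an open box $l$, let
$$A_l^k=A_l^k(n)=R_l(n+e_k)/R_l(n),$$
so that $E_nA_l^k=1$ if $l\ne k$. In this notation the G.S.M.C. says that, a.s. for every $n$,
$$A_k^k\le A_i^k\quad\text{if } i\ne k \text{ and } i,k \text{ are open},\tag{2.1}$$
$$A_l^k=A_i^k\quad\text{if } i,k,l\text{ are distinct and } i,l\text{ are open}.\tag{2.2}$$
Row $i$ satisfies Hall's strong monotonicity condition (S.M.C.) if $R_i(re_i)$ is a.s. nonincreasing in $r$.

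For a vector $w$ of nonnegative prior weights, define $V_0=0$ and
$$Q_t^i(n,w)=w_iR_i(n)+E_nV_{t-1}(n+e_i,w),\qquad V_t=\max_iQ_t^i.$$
After an unsuccessful history, the best chance of detection in $t$ further searches is $V_t(n,w)$ divided by $\sum_lw_l\prod_{j\le n_l}\alpha_{lj}$. We compute $E_n$ from regular conditional distributions. The functions above are then continuous in $w$, so identities between them hold a.s. for all $w$ simultaneously, and an $\mathscr F(n)$-measurable $w$ may be substituted.

DEFINITION. The law $P$ has *property* (S) if, for every $n$ and $w$, there is a.s. a box $i$ with $Q_t^i(n,w)=V_t(n,w)$ for all $t\ge1$.

A box maximizing $w_iR_i(n)$ is called *most inviting*.

LEMMA 1. *The G.S.M.C. implies* (S). *Under* (S), *a.s. for all $w$ and $t$, every most inviting box attains $V_t(n,w)$. In particular, if $i,k$ are open, $x_i=x_k=1$ and $0\le x_l\le1$ for all $l$, then*
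$$E_n\max_lx_lA_l^i=E_n\max_lx_lA_l^k,\tag{2.3}$$
*the maxima being over the boxes open at $n$.*

PROOF. If all $w_lR_l(n)$ vanish, every box of positive weight is closed and all $Q_t^l$ vanish. We may ignore this case. Searching $i$ and $k$ in either order, and then proceeding optimally, gives the same return. Hence, for $i\ne k$,
$$Q_{t+1}^i(n)-Q_{t+1}^k(n)=E_n(V_t-Q_t^k)(n+e_i)-E_n(V_t-Q_t^i)(n+e_k).\tag{2.4}$$
Under the G.S.M.C. a most inviting box $i$ remains so at $n+e_k$. By induction the last term vanishes, and $i$ attains $V_{t+1}$. This is Hall's argument.

Now assume (S). Taking $t=1$ shows that, a.s. for all rational $w$, a box which is the only most inviting one attains every $V_t$. Continuity in $w$ gives the second assertion. For (2.3), take $t=2$ and $w_l=x_l/R_l(n)$. □

Fix two boxes $i\ne k$. For $x>0$, let $\Delta_t(n,x)=Q_t^i-Q_t^k$ at $w=e_i+xe_k$. If (S) holds, or if $N=2$, then $V_t=\max(Q_t^i,Q_t^k)$ for these weights, and (2.4) becomes
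$$\Delta_1=R_i-xR_k,\qquad \Delta_{t+1}(n,x)=E_n\Delta_t^+(n+e_i,x)-E_n\Delta_t^-(n+e_k,x).\tag{2.5}$$
Thus $\Delta_t$ is nonincreasing in $x$.

Assume (S). Where both boxes are open, put $\rho(n)=R_i(n)/R_k(n)$. Lemma 1 gives $\Delta_t(n,\rho(n))=0$ for all $t$, so we may define
$$\kappa_t(n)=E_n\Delta_t^+(n+e_i,\rho(n))=E_n\Delta_t^-(n+e_k,\rho(n)).$$
In particular,
$$\kappa_1(n)/R_i(n)=E_n(A_i^i-A_k^i)^+=E_n(A_k^k-A_i^k)^+.$$
Let $B(n)$ be the event that both boxes are open and $\kappa_1(n)>0$. Condition (2.1) holds for this pair exactly when all $B(n)$ are null. The next lemma shows that a violation affects every horizon.

LEMMA 2. *Assume* (S) *and local equivalence. Then, a.s. on $B(n)$:*

(i) *at least one of the events*
$$B(n+e_i)\cap\{\rho(n+e_i)>\rho(n)\},\qquad B(n+e_k)\cap\{\rho(n+e_k)<\rho(n)\}$$
*has positive probability given $\mathscr F(n)$;*

(ii) *$\kappa_t(n)>0$ for every $t$.*

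PROOF. On $B(n)$, the events $G=\{A_i^i>A_k^i\}\in\mathscr F(n+e_i)$ and $H=\{A_k^k>A_i^k\}\in\mathscr F(n+e_k)$ both have positive conditional probability. Under $P^0$ they are independent given $\mathscr F(n)$. An equivalent change of measure does not alter the set where a conditional probability is positive. Hence $P(G\cap H\mid\mathscr F(n))>0$ on $B(n)$.

On $G\cap H$ both boxes stay open and $\rho(n+e_i)>\rho(n)>\rho(n+e_k)$. Therefore $\rho(n+e_i+e_k)$ is less than $\rho(n+e_i)$ or greater than $\rho(n+e_k)$. Up to null sets, the first event lies in $B(n+e_i)$ and the second in $B(n+e_k)$. This proves (i).

We next claim that, where both boxes are open, the only value which $\Delta_t(n,\cdot)$ can take twice is 0. This is clear for $t=1$. Assume it for $t$, and suppose $\Delta_{t+1}(n,x)=\Delta_{t+1}(n,x')$ with $x\ne x'$. By monotonicity, each integrand in (2.5) a.s. takes the same value at $x$ and $x'$. That value is 0, by the induction hypothesis if the searched box is still open, and by Lemma 1 if it is closed. So both terms of (2.5) vanish at $x$ and $x'$, which proves the claim. Taking $x'=\rho(n)$ also shows that if $\kappa_t(n)>0$, then $\rho(n)$ is the only zero of $\Delta_{t+1}(n,\cdot)$.

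Suppose that, for every $n$, $\rho(n)$ is the only zero of $\Delta_t(n,\cdot)$ on $B(n)$. This is true for $t=1$. Then $\Delta_t(n+e_i,\rho(n))>0$ on the first event in (i), and $\Delta_t(n+e_k,\rho(n))<0$ on the second. Hence $\kappa_t(n)>0$ on $B(n)$, and the supposition holds for $t+1$. This proves (ii). □

LEMMA 3. *Assume* (S) *and* (2.1), *and let the $\alpha_{ij}$ take only two values $a<b$. Consider three boxes open at a history of positive probability, and put $Y_i=(1-\alpha_{i,n_i+1})/F_i(n)$. If $s_{il}=E_nY_iY_l>0$ for each pair of them, then* (2.2) *holds for these three boxes at that history.*

PROOF. Let $I_i$ be the indicator of $\{\alpha_{i,n_i+1}=a\}$. Put $q_i=E_nI_i$ and $c=(1-b)/(b-a)$. Then $Y_i=(c+I_i)/(c+q_i)$, and
$$z_{il}:=E_nI_iY_l=(c+q_i)s_{il}-c\in[0,1].$$
Since $A_l^i=E_{n+e_i}Y_l$ for $l\ne i$, we have, for distinct $i,k,l$,
$$E_n(xA_l^i-A_k^i)^+=(xz_{il}-z_{ik})^++\big(x(1-z_{il})-(1-z_{ik})\big)^+.$$
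By (2.1) and (2.3), this is symmetric in $i$ and $k$ for $0\le x\le1$.

Number the boxes so that $s_{12}\ge s_{13}\ge s_{23}$, and suppose $s_{12}>s_{23}$. With $l=1$ the symmetry reads
$$(xz_{21}-z_{23})^+=(xz_{31}-z_{32})^+.$$
The left side is positive near $x=1$, so $z_{23}=z_{32}$ and $z_{21}=z_{31}$. The first equality gives $q_2=q_3$, and the second then gives $s_{12}=s_{13}$. With $l=3$ and $x=1$ the symmetry reads $|z_{13}-z_{12}|=|z_{23}-z_{21}|$. The left side is now zero and the right side positive, a contradiction.

So the three $s_{il}$ are equal. Hence $z_{il}=z_{ik}$, which means $A_l^i=A_k^i$ a.s. □

## 3. Necessity of the monotonicity condition

THEOREM 1. *Assume* (H1) *and local equivalence. Then* (S) *implies* (2.1). *If $N=2$, or if all the $\alpha_{ij}$ take values in one two-point set, then* (S) *is equivalent to the G.S.M.C.*

PROOF. By (2.5), $\Delta_{t+1}^+(n,x)\le E_n\Delta_t^+(n+e_i,x)$. Iterating,
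$$\kappa_t(n)\le E_n\big(R_i(n+te_i)-\rho(n)R_k(n+te_i)\big)^+\le\Big(\beta^t-\rho(n)(1-\beta)\prod_{j\le n_k}\alpha_{kj}\Big)^+.$$
For almost every history this is zero when $t$ is large. By Lemma 2, $B(n)$ is null, and (2.1) follows. Condition (2.2) is empty for $N=2$. In the two-valued case it follows from Lemma 3, since each $Y_i$ is positive. □

With three boxes a further argument is available. A box which has been searched for a long time has almost nothing left to teach. By (2.3), a search of any other box must then be equally uninformative about the rest.

THEOREM 2. *Let $N\ge3$, let $P$ be equivalent to $P^0$, and assume* (H1) *or* (H2). *The following are equivalent:*

(i) *property* (S);

(ii) *the G.S.M.C.;*

(iii) *each row satisfies the S.M.C., and for all $l$ and $r\ge0$,*
$$E(\alpha_{l,r+1}\mid\alpha_{l1},\dots,\alpha_{lr},\text{ all other rows})=E(\alpha_{l,r+1}\mid\alpha_{l1},\dots,\alpha_{lr})\quad\text{a.s.}\tag{3.1}$$

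PROOF. Under (iii), $A_k^k\le1=A_l^k$ for $l\ne k$, which gives (ii). By Lemma 1, (ii) gives (i).

Assume (i). All boxes are always open, and by (2.3) the quantity
$$\gamma(n)=E_n\max_lA_l^k(n)-1\ge0$$
does not depend on $k$. Fix $n$ and a box $j$, and put $n^m=n+me_j$. For $l\ne j$, martingale convergence gives
$$R_l(n^m)\to\bar R_l(n):=\Big(\prod_{r\le n_l}\alpha_{lr}\Big)E\big(1-\alpha_{l,n_l+1}\mid\mathscr F(n),\text{ row }j\big)>0\quad\text{a.s.}\tag{3.2}$$
Under (H2), $F_l(n)=E_n\mu_l$ for all $l$, and row $j$ determines $\mu_j$ by the law of large numbers. In that case, therefore, $F_j(n^m)\to\mu_j$ a.s. for every $n$.

*First, $\gamma(n^m)\to0$ in probability.* By (3.2), $A_l^j(n^m)\to1$ for $l\ne j$. Also $\limsup A_j^j(n^m)\le1$. Under (H1) this follows from Theorem 1, and under (H2) from $A_j^j(n^m)\le F_j(n^{m+1})/F_j(n^m)$. Thus $Z_m=\max_lA_l^j(n^m)\to1$ a.s.

Now $Z_m\le K_m:=1/\min_lF_l(n^m)$. The variable $K_m$ is $\mathscr F(n^m)$-measurable, and $\sup_mK_m<\infty$ a.s. under either hypothesis. For each constant $K$, bounded convergence gives
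$$E[\gamma(n^m);\,K_m\le K]=E[Z_m-1;\,K_m\le K]\to0.$$
The assertion follows.

*Second, $A_j^k(n^m)=F_j(n^m+e_k)/F_j(n^m)\to1$ in probability for $k\ne j$.* Under (H2), numerator and denominator both tend to $\mu_j$. Under (H1), let $D(\nu)=E^0_\nu(dP/dP^0)$, where $E^0$ refers to $P^0$. Bayes' rule and the independence of the rows under $P^0$ give
$$D(\nu)\,|F_j(\nu)-F_j(\nu_je_j)|\le E^0_\nu|D(\nu+e_j)-D(\nu)|.$$
Along each of the sequences $\nu=n^m$ and $\nu=n^m+e_k$, the martingale $D(\nu)$ converges a.s. and in $L^1(P^0)$ to a positive limit. The two sequences have the same $j$th coordinate, so $F_j(n^m+e_k)-F_j(n^m)\to0$ in probability. Since $F_j\ge1-\beta$, the assertion follows.

For $k\ne j$, the nonnegative variable $\max_lA_l^k(n^m)-A_j^k(n^m)$ has conditional mean $\gamma(n^m)$, and so tends to 0 in probability. Hence $\max_lA_l^k(n^m)\to1$ in probability. By (3.2),
$$\bar R_l(n+e_k)\le\bar R_l(n)\quad\text{a.s., for all }k,l\ne j.\tag{3.3}$$
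If $k\ne l$, the two sides have the same expectation and are therefore equal. Letting all coordinates of $n$ except $n_l=r$ tend to infinity, we obtain, for every $j\ne l$,
$$E(\alpha_{l,r+1}\mid\alpha_{l1},\dots,\alpha_{lr},\text{ all other rows})=E(\alpha_{l,r+1}\mid\alpha_{l1},\dots,\alpha_{lr},\text{ row }j).\tag{3.4}$$

As $N\ge3$, there are two choices $j,j'$. The corresponding right sides agree $P$-a.s., hence $P^0$-a.s. Rows $l,j,j'$ are independent under $P^0$, so by Fubini's theorem both right sides equal a function of $\alpha_{l1},\dots,\alpha_{lr}$ alone. This holds $P$-a.s. as well, and proves (3.1). Finally, (3.3) with $k=l$ is now the S.M.C. □

REMARK. Under (H2), the derivation of (3.4) from (S) did not use equivalence of $P$ and $P^0$.

We turn to all-or-nothing searches. Let $T=(T_1,\dots,T_N)$ be a vector of finite positive integer *clearing times*. Let $\alpha_{ij}=1$ for $j<T_i$ and $\alpha_{ij}=0$ for $j\ge T_i$. This is also the problem of scheduling jobs with dependent lengths $T_i$, with preemption, so as to maximize the expected weight completed by each deadline. Write
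$$m(n)=P(T_l>n_l\text{ for all }l),\qquad u_i(n)=m(n)-m(n+e_i).$$
The proof of Theorem 1 does not apply here, since $R_i$ need not decay while box $i$ remains open.

THEOREM 3. *Suppose that every vector of positive integers is a value of $T$ with positive probability. Then* (S) *is equivalent to the G.S.M.C. If $N\ge3$, these are also equivalent to each of the following.*

(i) *There are positive nonincreasing sequences $g_1,\dots,g_N$ such that, for every $n$, $u_i(n)/g_i(n_i)$ does not depend on $i$.*

(ii) *There are such sequences and a linear functional $\Lambda$ on the polynomials in $\theta$ with*
$$m(n)=\Lambda\Big(\prod_{i=1}^N\prod_{r=0}^{n_i-1}\big(1-\theta g_i(r)\big)\Big)\quad\text{for all }n.\tag{3.5}$$

*In that case it is strongly optimal always to search an open box maximizing $w_ig_i(n_i)$.*

PROOF. Full support gives local equivalence. Assume (S). We first prove (2.1).

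Fix two boxes, say 1 and 2, and condition on a history of the others. For this part of the proof let
$$m(a,b)=P(T_1>a,\,T_2>b),$$
$$u(a,b)=m(a,b)-m(a+1,b),\qquad v(a,b)=m(a,b)-m(a,b+1).$$
At the state $h=(a,b)$ with both boxes open, $\rho(h)=u(h)/v(h)$. Call $h$ *bad* if $\kappa_1>0$ there. At a bad state $\rho(h+e_1)>\rho(h)>\rho(h+e_2)$, and at any other state $\rho(h+e_1)\le\rho(h)\le\rho(h+e_2)$. By Lemma 2, if $h$ is bad then so is $h+e_1$ or $h+e_2$. We must show that no state is bad.

*Step 1: solution of the recursion.* With $D_t=m\Delta_t$, (2.5) becomes
$$D_1=u-xv,\qquad D_t(h)=D_{t-1}^+(h+e_1)-D_{t-1}^-(h+e_2).$$
For given $h=(a,b)$, $t$ and $x$, put
$$\sigma_r=\sum_{p=0}^{r-1}(u-xv)(a+p,\,b+t-1-p),\qquad 0\le r\le t.$$
We claim that $D_t(h)=\max(\sigma_1,\dots,\sigma_t)-\max(\sigma_0,\dots,\sigma_{t-1})$. This is clear for $t=1$. For $t\ge2$, let $W=\max(\sigma_1,\dots,\sigma_{t-1})$. The formula for $t-1$ gives
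$$D_{t-1}^+(h+e_1)=(\sigma_t-W)^+,\qquad D_{t-1}^-(h+e_2)=(-W)^+.$$
Their difference is $\max(\sigma_t,W)-\max(0,W)$, as claimed.

If $h$ is bad and $x=\rho(h)$, Lemma 2 says that these two terms are equal and positive. Thus, for every $t\ge1$,
$$\sigma_t=0\quad\text{and}\quad\sigma_r\le0\ \ (r\le t),\qquad\text{if }h\text{ is bad and }x=\rho(h).\tag{3.6}$$

*Step 2: if $h$ and $h+e_1$ are bad, then $\rho(h)>1$.* Shift coordinates so that $h=(0,0)$. Put $x=\rho(0,0)$, $x'=\rho(1,0)>x$, and $\bar v_s=\sum_{a+b=s}v(a,b)$. The equality in (3.6), applied at both states, gives for $s\ge1$
$$x\bar v_s=\sum_{a+b=s}u(a,b)\ge\sum_{a+b=s,\ a\ge1}u(a,b)=x'\big(\bar v_s-v(0,s)\big).$$
Hence $\bar v_s\le Cv(0,s)$, where $C=x'/(x'-x)$.

Suppose $x\le1$, so that $u-v\le u-xv$. Since $(u-v)(a,b)=m(a,b+1)-m(a+1,b)$, the inequalities in (3.6) with $t=s$ telescope to give $m(0,s)\le m(r,s-r)$ for $0\le r\le s$. As $T_2$ is finite, $m(a,b)=\sum_{b'\ge b}v(a,b')$. Therefore
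$$(s+1)\,m(0,s)\le\sum_{r=0}^sm(r,s-r)\le\sum_{s'\ge s}\bar v_{s'}\le C\,m(0,s).$$
This is false for large $s$, so $\rho(h)>1$. By symmetry, if $h$ and $h+e_2$ are bad, then $\rho(h)<1$.

*Step 3: no state is bad.* Otherwise, after shifting coordinates and possibly exchanging the boxes, $(0,0)$ and $(1,0)$ are bad, so $\rho(0,0)>1$. If $(a,0)$ is bad and $\rho(a,0)>1$, Step 2 shows that $(a,1)$ is not bad. Then $(a+1,0)$ is bad, and $\rho(a+1,0)>\rho(a,0)$. By induction every $(a,0)$ is bad and no $(a,1)$ is.

Put $y_a=1/\rho(a,0)$, $y^*=1/\rho(0,1)$ and $f_a=u(a,0)$. The positive numbers $y_a$ decrease strictly, and $y_0<\min(1,y^*)$. Since no $(a,1)$ is bad, $v(a,1)\ge y^*u(a,1)$. The equality in (3.6) at $(a,0)$ with $t=2$ now gives
$$(y_a-y_{a+1})f_{a+1}=v(a,1)-y_au(a,1)\ge(y^*-y_0)\,u(a,1).$$
Also
$$u(a,1)=u(a,0)-v(a,0)+v(a+1,0)\ge(1-y_0)f_a.$$
Since $y_a-y_{a+1}\to0$, we get $f_{a+1}/f_a\to\infty$. This is impossible, because $0<f_a\le1$.

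Thus (2.1) holds. Condition (2.2) follows from Lemma 3 if box $k$ is open. If box $k$ is closed, searching it reveals nothing, and (2.2) is trivial. With Lemma 1, this proves the first assertion.

*Step 4: the form of the law.* Let $N\ge3$ and assume the G.S.M.C. By (2.2), $u_i(n)/u_l(n)$ depends only on $(n_i,n_l)$. Hence
$$g_i(r)=u_k(0)\,u_i(re_i)/u_k(re_i)$$
does not depend on $k\ne i$, and by (2.1) it is nonincreasing. For distinct $i,l,k$,
$$\frac{u_i(n)}{u_l(n)}=\frac{(u_i/u_k)(n_ie_i+n_le_l)}{(u_l/u_k)(n_ie_i+n_le_l)}=\frac{g_i(n_i)}{g_l(n_l)}.$$
This is (i).

Assume (i). The polynomials $\prod_{r<s}(1-\theta g_1(r))$, $s\ge0$, form a basis, so we can define $\Lambda$ by requiring (3.5) for $n=se_1$. Both sides of (3.5), as functions $\phi$ of $n$, satisfy
$$\phi(n+e_i)=\phi(n)-\frac{g_i(n_i)}{g_1(n_1)}\big(\phi(n)-\phi(n+e_1)\big).$$
By induction on $n_2+\dots+n_N$ they agree everywhere. This is (ii).

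Assume (ii). Taking differences in (3.5), the probability of any history is $\Lambda(\Pi)$, where $\Pi$ is a product of one polynomial for each box. If box $i$ is open, the probability of that history together with $T_i=n_i+1$ is $g_i(n_i)\Lambda(\theta\Pi)$. So for the open boxes $R_i(n)$ equals $g_i(n_i)$ times a common positive factor. This gives (2.1) and (2.2), and identifies the most inviting box. □

## 4. Illustrations and examples

**(a)** *Two boxes and three.* If $0<\alpha_{ij}\le\frac13$, then $A_k^k\le\frac12<\frac23\le A_i^k$ for $i\ne k$. For $N=2$, every joint law with this range therefore has (S).

Now let $N\ge3$ and $0<a<b\le1$. Given $(\theta_1,\dots,\theta_N)$, let the $\alpha_{ij}$ be independent, equal to $a$ with probability $\theta_i$ and to $b$ otherwise. Let the prior have a positive density on $(0,1)^N$, so that Theorem 2 applies. At a history consisting of $r$ values $a$, (3.1) says that
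$$E(\theta_l^{r+1}\mid\theta_k,\,k\ne l)\big/E(\theta_l^{r}\mid\theta_k,\,k\ne l)$$
is constant. All conditional moments of $\theta_l$ are then constant. So (S) forces $\theta_1,\dots,\theta_N$ to be independent.

In Example (c) of [6], Dirichlet process priors are assigned to the boxes by a random permutation $\pi$, and the base measures are assumed to have equal means. Drop this assumption. Suppose that $N\ge3$, that every permutation has positive probability, and that the base measures are distinct, nonatomic and of equal mass. The distinct values in row $j$ form an infinite sample from its normalized base measure [9], so they determine $\pi(j)$. Under (S), the Remark and (3.4) with $r=0$ show that the mean of base measure $\pi(l)$ is a function of $\pi(j)$. Any two values of $\pi(l)$ are compatible with a common value of $\pi(j)$, so all the means are equal. In this case Hall's assumption is necessary.

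**(b)** *Hall's two-box example for $N$ boxes.* Given $\lambda\in(0,1)^N$, let the $T_i$ be independent with $P(T_i>r\mid\lambda)=\lambda_i^r$. Example (b) of [6] gives $(\lambda_1,\lambda_2)$ a Dirichlet prior, so that $\lambda_1+\lambda_2=1$.

For $N\ge3$, no Dirichlet prior with positive parameters $a_i$ has (S). Indeed, with $s=\sum_l(a_l+n_l)$, the ratio
$$u_1(n)/u_2(n)=(s-a_1-n_1)/(s-a_2-n_2)$$
depends on $n_3$ whenever $a_1+n_1\ne a_2+n_2$.

Hall's constraint also says that the two log odds sum to zero, and in this form the example does extend. Let $z_i=\log(\lambda_i/(1-\lambda_i))$, and give $z$ the density proportional to $\prod_l\lambda_l^{a_l}$ on the hyperplane $\sum_lz_l=0$. This density decays exponentially, and for $N=2$ it is Hall's beta prior. The derivative $\partial/\partial z_i-\partial/\partial z_k$ is tangent to the hyperplane. Applying it to $\prod_l\lambda_l^{a_l+n_l}$ and integrating, we get
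$$(a_i+n_i)\,u_i(n)=(a_k+n_k)\,u_k(n).$$
By Theorem 3, for $N\ge3$ it is strongly optimal to search an open box maximizing $w_i/(a_i+n_i)$.

If $\Lambda$ in (3.5) is an expectation over values of $\theta$ with $0\le\theta g_i(0)\le1$ for all $i$, the boxes are independent given a common visibility factor $\theta$. The present law, with equal $a_i$, is not of that kind. Jensen's inequality would give $m(r,\dots,r)\ge m(re_1)^N$. But $\min_i\lambda_i\le\frac12$, so $m(r,\dots,r)\le2^{-r}$, while $m(re_1)^{1/r}\to1$.

**(c)** *Neither hypothesis of Theorem 1 can be omitted.* Let $N=2$. Since $\Delta_t(n,\cdot)$ is nonincreasing, a most inviting box is optimal at $n$ whenever $\Delta_t(n,\rho(n))=0$ for all $t$.

First let the rows be constant, with values $(\frac12,\frac9{10})$ or $(\frac9{10},\frac12)$ equally likely. Then (H1) holds. By symmetry $\Delta_t(0,1)=0$, and after one search the problem is Chew's. So (S) holds. But observing $\alpha_{11}=\frac12$ raises $\rho$ from 1 to $\frac52$, and (2.1) fails.

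The second example keeps local equivalence. Let $K_1,K_2$ be independent with $P(K_l=k)=2^{-k-1}$, $k\ge0$. To each search attach a fair sign $\varepsilon$ and a signal $Y=(Y_1,Y_2)$, where $Y_l=(K_l-G_l)^+$ and $P(G_l\ge r)=4^{-r}$ for $r=0,1,\dots$. The signs and the integer variables $G_l$ are drawn independently for each search.

Let $f(0)=1$ and $f(y)=\frac23\,2^{-y}$ for $y\ge1$. Induction on $k$ gives $E(f(Y_l)\mid K_l=k)=2^{-k}$. Choose $0<\delta(y)<\min_lf(y_l)$ so that, for each $i$, the numbers $f(y_i)\pm\delta(y)$ are all distinct. Using the signal and sign of the $j$th search of box $i$, define
$$X_{ij}=4^{-j}\big(f(Y_i)+\varepsilon\delta(Y)\big),\qquad\prod_{j\le r}\alpha_{ij}=1-\sum_{j\le r}X_{ij}.$$
Then $0<\alpha_{ij}<1$, and observing the $\alpha_{ij}$ amounts to observing the signals and signs. Every finite array of these has positive probability, so local equivalence holds.

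After $s$ searches, let $M_l$ be the largest $Y_l$ seen, with $M_l=0$ if $s=0$. A posteriori, $K_1-M_1$ and $K_2-M_2$ are independent geometric variables with ratio $4^{-s}/2$. Hence $R_i(n)=c_s4^{-n_i}2^{-M_i}$ for a constant $c_s$. The next search multiplies $R_1,R_2$ by i.i.d. factors $\xi_1,\xi_2$ whose law depends only on $s$, with a further factor $\frac14$ for the box searched. By induction in (2.5), $\Delta_t(n,x)$ is, for given $t$ and $s$, an antisymmetric function of $(R_1,xR_2)$. So (S) holds. But $\xi_1/4>\xi_2$ with positive probability, and (2.1) fails.

**(d)** *The remaining assumptions.* Local equivalence does not suffice for (3.1). Let all the $\alpha_{ij}$ be conditionally i.i.d. on $\{\frac14,\frac13\}$ with one common, uniformly distributed parameter. Then the $F_i$ coincide and the G.S.M.C. holds, but (3.1) fails. We do not know whether (S) implies (2.2) under (H1) and local equivalence alone, when $N\ge3$ and more than two values are allowed.

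Finally, (S) must refer to every state. Let $N=2$ and let both rows be $\frac7{10},\frac17,\frac7{10},\frac17,\dots$. The searches of each box fall into consecutive pairs with returns $(c,2c)$, where $c$ is divided by 10 from one pair to the next. Taking the pairs in decreasing order of $c$ is strongly optimal from the initial state for every prior. Yet the G.S.M.C. fails.
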